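\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

{\theoremheaderfont{\upshape} \newtheorem{myprop}{Proposition}}

\begin{document}
\begin{frontmatter}

\title{Exactly solvable non-overshooting finite-time robust feedback control of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A non-overshooting second-order sliding mode loop was recently solved analytically, in the unperturbed case, in \cite{RE25}. The present work shows that this loop is linear in a state-dependent time, even when perturbed, and constructs explicit feedback laws with the same property for any number $n\ge2$ of integrators. The state is assumed to be measured, the input gain known, and the initial output nonzero. The basic law is defined by a gain $\gamma$ and a polynomial of degree $n-1$. It is proven that (i) the loop converges in finite time, without overshoot and with a control bounded along each trajectory, for all matched disturbances of amplitude at most $D$, if and only if the polynomial is Hurwitz and $\gamma>D$; (ii) if, in addition, its roots are real, the exact worst-case convergence time from every such initial state is an explicit integral; (iii) one added integrator gives a continuous non-overshooting finite-time control for disturbances of bounded rate and unknown magnitude; and (iv) under additive white noise, a variant with an unbounded but integrable control reaches the origin in finite time and without overshoot almost surely.
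\end{abstract}

\begin{keyword}
Higher order sliding mode \sep robust control \sep finite-time convergence \sep non-overshooting \sep time scaling \sep exact linearization \sep analytic solutions
\end{keyword}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:1}

The perturbed chain of integrators is the basic model for regulating an output of known relative degree. Higher order sliding mode controls bring it to the origin in finite time despite bounded matched disturbances, see e.g. \cite{Levant05,DLL16}. Their integral versions do so with a continuous input for Lipschitz disturbances (\cite{Moreno15,LHC17}). These loops are much harder to analyze than linear ones. Beyond the second order, the gain conditions are typically only sufficient, the convergence time is only bounded from above, and even standard tunings may call for computer-assisted certificates (\cite{ZMH26}).

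Safety adds the requirement that the output does not cross its set point. The designs of \cite{KB06} and \cite{PK23} meet it at any order, the latter in finite time, with gains selected according to the initial state. Under persistent stochastic noise, overshoot has been treated in the mean (\cite{LK21}). Exact convergence times are available for special unperturbed loops, such as those built on controllability functions (\cite{CKS04}) or on harmonic motion (\cite{DZ26}). Prescribed-time controls (\cite{SWHK17,CU19}) tolerate disturbances and can be linear in a rescaled time, but they depend explicitly on time and end at a preset instant.

For the double integrator, a single time-invariant law avoids overshoot from all states with a nonzero output (\cite{RE24}). Its modification in \cite{RE25} covers the whole plane and has analytic solutions in a large part of it. These solutions are restricted to the second order and to zero disturbance. The stability proof there also needs a gain well above the disturbance bound $D$, although any gain above $D$ is expected to suffice. We observe that the modified loop is linear in a state-dependent time, with the disturbance as an additive input, and we show that this structure exists at every order, for all states with a nonzero output. Each Hurwitz polynomial of degree $n-1$ then gives an explicit non-overshooting sliding mode control of order $n$, with a necessary and sufficient convergence condition (Theorem \ref{thm:main}). For real roots, the worst-case convergence time is found exactly (Theorem \ref{thm:time}). The same structure yields a continuous control that does not overshoot under an unknown load of bounded rate (Theorem \ref{thm:cont}), and an almost sure result for white noise (Theorem \ref{thm:noise}). We are not aware of an earlier time-invariant sliding mode control of arbitrary order whose perturbed loop is exactly linear in this sense.

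The change of variables has classical precedents. It resembles the regularization of collisions in \cite{Sundman13} and \cite{McGehee74}. State-dependent time scaling for feedback linearization goes back to \cite{SF86}, and singular coordinates were used for nonholonomic chains in \cite{Astolfi96}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Control system}
\label{sec:2}

The plant is a chain of $n\ge2$ integrators,
\begin{equation}\label{eq:plant}
\dot x_k=x_{k+1}\quad(k<n),\qquad \dot x_n=u+d,
\end{equation}
whose state $x\in\mathbb{R}^n$ is measured. Except in section \ref{sec:5}, an admissible disturbance is a measurable function with $\|d\|_\infty\le D$, where $0<D<\infty$. All feedback functions below are odd in $x$. They are therefore written and analyzed in $\mathbb{X}_+=\{x:x_1>0\}$ only. A \emph{rest state} is a state with $x_1\neq0$ and $x_2=\dots=x_n=0$.

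For $n=2$, the control of \cite{RE25} reads in $\mathbb{X}_+$
\begin{equation}\label{eq:RE}
u=\begin{cases}-\gamma+x_2^2/x_1 & \text{if } x_2<0,\\ -\gamma & \text{otherwise.}\end{cases}
\end{equation}
Put $\zeta_1=x_2|x_2|/(8x_1)$ and $\dot\sigma=|x_2|/(2x_1)$. For both signs of $x_2\ne0$, differentiation gives the same linear equation
\begin{equation}\label{eq:RElin}
2\Bigl(\frac{\mathrm{d}\zeta_1}{\mathrm{d}\sigma}+2\zeta_1\Bigr)=d-\gamma .
\end{equation}
The following construction extends \eqref{eq:RElin} to all orders.

\subsection{Control law}

A \emph{clock} is a smooth function $\nu:\mathbb{R}\to[1,\infty)$. The basic choice is $\nu\equiv1$. Define
\[
f(\xi)=\int_0^\xi\nu(s)^{n-1}\,\mathrm{d}s,\qquad L=\sum_{k=1}^{n-1}x_{k+1}\frac{\partial}{\partial x_k},
\]
and the following smooth functions on $\mathbb{X}_+$:
\begin{equation}\label{eq:coord}
\begin{gathered}
z=x_1^{1/n},\qquad \xi=Lz,\qquad \zeta_1=f(\xi),\\
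\zeta_{k+1}=\frac{z}{\nu(\xi)}\,L\zeta_k,\qquad k=1,\dots,n-1 .
\end{gathered}
\end{equation}
Given $\gamma>0$ and a real polynomial $p(s)=\sum_{k=0}^{n-1}a_ks^k$ with $a_{n-1}=1$, the proposed control is
\begin{equation}\label{eq:law}
u=-\gamma-n\sum_{k=0}^{n-1}a_k\,\zeta_{k+1}(x).
\end{equation}
For $\nu\equiv1$ and $n=2$ it is
\begin{equation}\label{eq:law2}
u=-\gamma+\frac{x_2^2}{2x_1}-a_0\frac{x_2}{x_1^{1/2}},
\end{equation}
and for $\nu\equiv1$ and $n=3$ it is
\begin{align*}
u=-\gamma&+\frac{5x_2x_3}{3x_1}-\frac{8x_2^3}{9x_1^2}\\
&-a_1\Bigl(\frac{x_3}{x_1^{1/3}}-\frac{2x_2^2}{3x_1^{4/3}}\Bigr)-a_0\frac{x_2}{x_1^{2/3}} .
\end{align*}

A \emph{solution} is a locally absolutely continuous $x$ that satisfies \eqref{eq:plant} with a locally essentially bounded $u$, where $u$ obeys the control law for almost all $t$ with $x_1(t)\ne0$. No value of $u$ is prescribed while $x_1=0$. This admits the sliding motion $x\equiv0$ with the equivalent control $u=-d$.

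The loop is called \emph{convergent} if the following holds for every admissible $d$ and every $x(0)\in\{x:x_1\neq0\}\cup\{0\}$:
\begin{itemize}
\item there is exactly one solution on $[0,\infty)$, and its control is bounded;
\item for some $T<\infty$, one has $x_1(t)x_1(0)>0$ for $0\le t<T$ and $x(t)=0$ for $t\ge T$.
\end{itemize}

\begin{rem}
Formula \eqref{eq:law} with $n=2$, $p(s)=s+2$ and the degenerate clock $\nu=|\xi|$ gives exactly \eqref{eq:RE}. Here the clock is kept positive, since $\nu=|\xi|$ makes the law singular at $x_2=0$ already for $n=3$.
\end{rem}

\begin{rem}
Unlike \eqref{eq:RE}, the law \eqref{eq:law} does not cover initial states $x(0)\ne0$ with $x_1(0)=0$. Any bounded input moves such a state off this hyperplane at once, so the law can be switched on after an arbitrarily short delay.
\end{rem}

\begin{rem}\label{rem:nogo}
Let $x_1(0)>0>x_2(0)$. If $x_1\ge0$ and $|\ddot x_1|\le M$ for all $t\geq 0$, then $x_1(0)+x_2(0)t+Mt^2/2\ge0$, and so
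\[
M\ge x_2(0)^2/\bigl(2x_1(0)\bigr).
\]
The right-hand side is unbounded in every neighborhood of the origin. For $n\ge3$ one has $\ddot x_1=x_3$. Hence, no controller that avoids overshoot from all of $\mathbb{X}_+$ makes the origin Lyapunov stable. For this reason, the stability estimates below hold on homogeneous cones or for the output.
\end{rem}

\subsection{Exact linearization}

Write $\zeta=(\zeta_1,\dots,\zeta_{n-1})^\top$.

\begin{lem}\label{lem:coord}
The map $x\mapsto(z,\zeta)$ is a diffeomorphism of $\mathbb{X}_+$ onto $(0,\infty)\times\mathbb{R}^{n-1}$. There are smooth functions $X_k$ and $Y$ such that
\begin{equation}\label{eq:inv}
x_k=z^{\,n+1-k}X_k(\zeta),\qquad \zeta_n=Y(\zeta).
\end{equation}
The rest states correspond to $\zeta=0$, and $Y(0)=0$.
\end{lem}

\begin{pf}
For $k\le n-1$, the function $\zeta_k$ depends only on $x_1,\dots,x_{k+1}$, and
\begin{equation}\label{eq:top}
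\frac{\partial\zeta_k}{\partial x_{k+1}}=\frac1n\Bigl(\frac{\nu(\xi)}{z}\Bigr)^{n-k}.
\end{equation}
For $k=1$ this follows from $\xi=x_2/(nz^{n-1})$ and $f'=\nu^{n-1}$. For $k\ge2$ it follows by induction. Indeed, $z/\nu$ depends only on $x_1,x_2$, so $\zeta_k$ is affine in $x_{k+1}$ with the coefficient $(z/\nu)\,\partial\zeta_{k-1}/\partial x_k$. Since $f$ is a diffeomorphism of $\mathbb{R}$, the variables $x_1,\dots,x_n$ are recovered one after another, uniquely and smoothly.

Give $x_k$ the weight $n+1-k$. Then $z$ is homogeneous of degree one and $L$ lowers the degree by one. Thus $\xi,\zeta_1,\dots,\zeta_n$ have degree zero, which gives \eqref{eq:inv}. Finally, the vector field $L$ vanishes at the rest states, so all $\zeta_k$ vanish there.
\end{pf}

In particular, the control \eqref{eq:law} is a smooth function of $\zeta$ alone. Let $A$ be the companion matrix with the last row $(-a_0,\dots,-a_{n-2})$, and let $b=(0,\dots,0,1)^\top\in\mathbb{R}^{n-1}$.

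\begin{myprop}\label{prop:lin}
Let $x(0)\in\mathbb{X}_+$, and let $[0,T)$ be the maximal interval on which the solution of \eqref{eq:plant}, \eqref{eq:law} exists in $\mathbb{X}_+$. The new time $\sigma(t)=\int_0^t\nu(\xi)z^{-1}\mathrm{d}t$ maps $[0,T)$ onto $[0,\infty)$. With the prime denoting $\mathrm{d}/\mathrm{d}\sigma$,
\begin{gather}
\zeta'=A\zeta+b\,\frac{d-\gamma}{n},\label{eq:lin}\\
(\ln z)'=\frac{\xi}{\nu(\xi)},\qquad t'=\frac{z}{\nu(\xi)},\qquad \xi=f^{-1}(\zeta_1).\label{eq:quad}
\end{gather}
Every measurable function of $\sigma$ with values in $[-D,D]$ occurs as the input $d$ in \eqref{eq:lin} for some admissible disturbance.
\end{myprop}

\begin{pf}
The law is smooth in $\mathbb{X}_+$, so the maximal solution is unique. For $k<n-1$ one has $\dot\zeta_k=L\zeta_k$, that is, $\zeta_k'=\zeta_{k+1}$. By \eqref{eq:top},
\[
\zeta_{n-1}'=\frac z\nu\Bigl(L\zeta_{n-1}+\frac{\nu}{nz}(u+d)\Bigr)=\zeta_n+\frac{u+d}{n}.
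\]
Inserting \eqref{eq:law} gives \eqref{eq:lin}, and $\dot z=\xi$ gives \eqref{eq:quad}.

Suppose that $\sigma$ is bounded on $[0,T)$. Then $\zeta$ is bounded by \eqref{eq:lin}, and $\ln z$ and $t$ are bounded by \eqref{eq:quad}. Thus $T<\infty$ and $x$ stays in a compact subset of $\mathbb{X}_+$, contrary to maximality.

For the last claim, solve \eqref{eq:lin}, \eqref{eq:quad} with the given input. Then compose that input with the inverse of the increasing $C^1$-diffeomorphism $t(\sigma)$.
\end{pf}

From now on, a signal and its expression in the time $\sigma$ are denoted by the same letter.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Unperturbed behavior}
\label{sec:3}

In this section $d=0$ and $\nu\equiv1$, so that $\zeta_1=\xi=\dot z$. For a Hurwitz $p$, denote the impulse and step responses of $1/p$ by
\[
h(\sigma)=(e^{A\sigma}b)_1,\qquad H(\sigma)=\int_0^\sigma h(s)\,\mathrm{d}s .
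\]
Note that $H(\sigma)\to1/a_0>0$ exponentially. We also use the linear form $\ell(v)=a_0^{-1}\sum_{k=1}^{n-1}a_kv_k$, which satisfies
\begin{equation}\label{eq:ell}
\ell(Av)=-v_1,\qquad \ell(b)=1/a_0 .
\end{equation}

\subsection{Solution for an arbitrary $x(0)\in\mathbb{X}_+$}

\begin{myprop}\label{prop:free}
Let $p$ be Hurwitz. Then $z=Z_\gamma(\sigma)$ and $t=\int_0^\sigma Z_\gamma(s)\,\mathrm{d}s$, where
\begin{equation}\label{eq:Z}
\ln\frac{Z_\gamma(\sigma)}{z(0)}=\ell\bigl((I-e^{A\sigma})\zeta(0)\bigr)-\frac\gamma n\int_0^\sigma\! H(s)\,\mathrm{d}s .
\end{equation}
The state reaches the origin at the finite time
\begin{equation}\label{eq:T}
T_\gamma=\int_0^\infty Z_\gamma(\sigma)\,\mathrm{d}\sigma .
\end{equation}
\end{myprop}

\begin{pf}
By \eqref{eq:lin}, $\zeta_1=(e^{A\sigma}\zeta(0))_1-\gamma H(\sigma)/n$. Integrating $(\ln z)'=\zeta_1$ with the help of \eqref{eq:ell} gives \eqref{eq:Z}. Hence $Z_\gamma$ decays exponentially and $T_\gamma<\infty$. Since $\zeta$ is bounded, \eqref{eq:inv} yields $x\to0$.
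\end{pf}

\subsection{Solution for a rest state}
\label{sec:3:2}

Take $p(s)=\prod_{k=1}^{n-1}(s+k\lambda)$ with $\lambda>0$, and put
\[
v=1-e^{-\lambda\sigma},\qquad \kappa=\frac{\gamma}{n!\,\lambda^n}.
\]
Then $H=v^{n-1}/a_0$, so $\xi=-\kappa\lambda v^{n-1}$ for a motion from rest. The function
\[
E(v)=(1-v)\exp\Bigl(v+\frac{v^2}2+\dots+\frac{v^{n-1}}{n-1}\Bigr)
\]
satisfies $\mathrm{d}\ln E/\mathrm{d}v=-v^{n-1}/(1-v)$. Therefore, the step response at any order is
\begin{equation}\label{eq:step}
x_1=x_1(0)E(v)^{n\kappa},\quad t=\frac{z(0)}{\lambda}\int_0^v\frac{E(s)^\kappa}{1-s}\,\mathrm{d}s ,
\end{equation}
where $0\le v\le1$, and $v=1$ gives $T_\gamma$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Perturbed behavior}
\label{sec:4}

The perturbed loop is studied in two ways. The explicit solution gives the exact convergence times. A Lyapunov function gives the convergence criterion for all Hurwitz polynomials and also applies to non-constant clocks.

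\subsection{Solution-based analysis}

For $\nu\equiv1$ and a Hurwitz $p$, superposition in \eqref{eq:lin}, \eqref{eq:quad} gives the solution for any disturbance expressed in the time $\sigma$:
\begin{equation}\label{eq:pert}
z(\sigma)=Z_\gamma(\sigma)\exp\Bigl(\frac1n\int_0^\sigma H(\sigma-s)\,d(s)\,\mathrm{d}s\Bigr).
\end{equation}

\begin{thm}\label{thm:time}
Let $\nu\equiv1$ and $\gamma>D$. Let $p$ be Hurwitz with $H\ge0$, which holds if its roots are real. For every $x(0)\in\mathbb{X}_+$, the times at which the origin is reached under the admissible disturbances form exactly the interval
\begin{equation}\label{eq:range}
[\,T_{\gamma+D},\;T_{\gamma-D}\,].
\end{equation}
If $x(0)$ is a rest state, then also $x_1^-(t)\le x_1(t)\le x_1^+(t)$ until the origin is reached. Here $x_1^\pm$ are the outputs for $d\equiv\pm D$, continued by zero after convergence.
\end{thm}

\begin{pf}
For real roots, $h$ is a convolution of positive exponentials, so $H\geq0$. Whenever $H\ge0$, \eqref{eq:pert} gives
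\[
Z_{\gamma+D}(\sigma)\le z(\sigma)\le Z_{\gamma-D}(\sigma).
\]
Thus $T=\int_0^\infty z\,\mathrm{d}\sigma$ lies in \eqref{eq:range}. Moreover, $x\to0$ as $t\to T$, because $\zeta$ is bounded. A constant $d\equiv c\in[-D,D]$ gives $T=T_{\gamma-c}$. This is continuous in $c$, so the whole interval is attained.

The same inequalities give $t^-(\sigma)\le t(\sigma)\le t^+(\sigma)$ for the three physical times. From rest, $x_1^\pm$ are nonincreasing by \eqref{eq:Z}. Hence
\[
x_1(t(\sigma))\le x_1^+(t^+(\sigma))\le x_1^+(t(\sigma)),
\]
and the lower bound follows in the same way.
\end{pf}

\subsection{Lyapunov function analysis}

Two classical inequalities are needed. The first is the Landau--Kolmogorov inequality on a half-line (\cite{SC70}). If $y^{(n-1)}$ is locally absolutely continuous and $y$, $y^{(n)}$ are bounded there, then
\[
\|y^{(k)}\|_\infty\le c_n\|y\|_\infty^{1-k/n}\|y^{(n)}\|_\infty^{k/n},\qquad 0<k<n .
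\]
Since $\zeta$ is a continuous function of the ratios $x_{k+1}/x_1^{1-k/n}$, this has the following consequence.
\begin{itemize}
\item[(LK)] Let $x_1(\tau)\ne0$. If $|x_1|\le|x_1(\tau)|$ and $|x_1^{(n)}|\le M$ on a half-line with the endpoint $\tau$, then $|\zeta|$ at the instant $\tau$ is bounded in terms of $M$, $n$ and $\nu$ only.
\end{itemize}
The second is the sublevel set estimate, see e.g. \cite{CCW99}. If $g$ is smooth and $|g^{(k)}|\ge c>0$ on an interval, with $k\ge1$, then on that interval
\begin{equation}\label{eq:sub}
\operatorname{meas}\{|g|\le\eta\}\le C_k(\eta/c)^{1/k}\quad\text{for all }\eta>0 .
\end{equation}
For a Hurwitz $p$, put $R_0=(\gamma+D)\|h\|_{1}/n$.

\begin{thm}\label{thm:main}
For $\nu\equiv1$, the loop \eqref{eq:plant}, \eqref{eq:law} is convergent if and only if
\begin{equation}\label{eq:crit}
p\ \text{is Hurwitz}\qquad\text{and}\qquad\gamma>D .
\end{equation}
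More generally, the following holds.
\begin{enumerate}[(a)]
\item Condition \eqref{eq:crit} is necessary for every clock.
\item It is sufficient if $\nu=1$ on $[-R,R]$ for some $R>R_0$. In that case, for every $K$ there is $C_K$ such that $|\zeta(0)|\le K$ implies, for all $t\geq0$ and all admissible $d$,
\begin{equation}\label{eq:cone}
\begin{gathered}
|x_k(t)|\le C_K|x_1(0)|^{(n+1-k)/n},\\
|u(t)|\le C_K,\qquad T\le C_K|x_1(0)|^{1/n}.
\end{gathered}
\end{equation}
\item If, in the situation of (b), also $\nu(\xi)/\xi^2\to1$ as $|\xi|\to\infty$, then
\begin{equation}\label{eq:unif}
|x_1(t)|\le C|x_1(0)|,\qquad T\le C|x_1(0)|^{1/n},
\end{equation}
with one constant $C$ for all admissible $d$ and all initial states with $x_1(0)\ne0$.
\end{enumerate}
\end{thm}

\begin{pf}
The constants $c,C>0$ may change from line to line. They do not depend on $x(0)$ or $d$.

\emph{Step 1: reaching the origin in (b).} Choose a norm on $\mathbb{R}^{n-1}$ with $|v_1|\le|v|$ and $|e^{A\sigma}v|\le e^{-c\sigma}|v|$ for $\sigma\ge0$. Let $\bar\zeta(\sigma)=e^{A\sigma}\zeta(0)$. By \eqref{eq:lin},
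\begin{equation}\label{eq:forced}
|\zeta_1-\bar\zeta_1|\le R_0,\qquad|\zeta-\bar\zeta|\le C .
\end{equation}
Let $\sigma_*\ge0$ be the first instant with $|\bar\zeta|\le R-R_0$. For $\sigma\ge\sigma_*$ one has $|\zeta|\le C$ and $|\zeta_1|\le R$, hence $\xi=\zeta_1$ and $\nu=1$. Consider the Lyapunov function
\[
V=z\,e^{\ell(\zeta)} .
\]
By \eqref{eq:lin}--\eqref{eq:ell}, for $\sigma\ge\sigma_*$,
\begin{equation}\label{eq:V}
(\ln V)'=\frac{d-\gamma}{na_0}\le-\frac{\gamma-D}{na_0}<0 .
\end{equation}
Thus $z(\sigma)\le Cz(\sigma_*)e^{-c(\sigma-\sigma_*)}$ for $\sigma\ge\sigma_*$. For the initial phase, put
\[
J=\int_0^{\sigma_*}\frac{1+|\xi|}{\nu(\xi)}\,\mathrm{d}\sigma .
\]
By \eqref{eq:quad}, $z\le e^Jz(0)$ on $[0,\sigma_*]$ and $t(\sigma_*)\le Je^Jz(0)$. Altogether,
\begin{equation}\label{eq:J}
\sup z\le Ce^Jz(0),\qquad T\le(J+C)e^Jz(0).
\end{equation}
Since $z\to0$ and $\zeta$ is bounded, $x(t)\to0$ as $t\to T$. If $|\zeta(0)|\le K$, then $\sigma_*$, $\sup|\zeta|$ and $J$ are bounded in terms of $K$. Together with \eqref{eq:inv}, this proves \eqref{eq:cone} on $[0,T)$. The solution is continued by $x\equiv0$, $u=-d$.

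\emph{Step 2: no solution leaves the origin.} Suppose that a solution visits the origin and later has $x_1(t_1)\ne0$. Let $t_0$ be the last instant before $t_1$ with $x(t_0)=0$. Replace $x_1$ by zero for $t<t_0$. The resulting function has an essentially bounded $n$-th derivative on $(-\infty,t_1]$.

For $0<\delta<|x_1(t_1)|$, let $\tau>t_0$ be the first instant with $|x_1|=\delta$. By (LK), $|\zeta|\le K$ at $\tau$, where $K$ does not depend on $\delta$. The origin is not visited during $[\tau,t_1]$. Hence Step 1, started at $\tau$, gives $|x_1(t_1)|\le C_K\delta$. This is false for small $\delta$. Uniqueness follows, and (b) is proven.

\emph{Step 3: proof of (c).} By \eqref{eq:J}, it suffices to show $J\le C$, and we may assume $\sigma_*>0$. The growth of $\nu$ gives $|f(\xi)|\le C(1+|\xi|)^{2n-1}$. With $\theta=1/(2n-1)$ and \eqref{eq:forced},
\[
\frac{1+|\xi|}{\nu(\xi)}\le\frac{C}{1+|\xi|}\le\frac{C}{(1+|\zeta_1|)^{\theta}}\le\frac{C}{|\bar\zeta_1|^{\theta}} .
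\]
We claim that
\begin{equation}\label{eq:neg}
\int_0^1\bigl|(e^{As}v)_1\bigr|^{-\theta}\mathrm{d}s\le C|v|^{-\theta},\qquad v\ne0 .
\end{equation}
Let $|v|=1$ and $g(s)=(e^{As}v)_1$. The vector $(g,g',\dots,g^{(n-2)})^\top=e^{As}v$ is bounded away from zero and has a bounded derivative on $[0,1]$, uniformly in $v$. Therefore, $[0,1]$ splits into a fixed number of intervals, on each of which $|g^{(k)}|\ge c$ for some $k\le n-2$. If $k=0$, the integrand is bounded there. If $k\ge1$, then \eqref{eq:sub} gives $\operatorname{meas}\{|g|^{-\theta}\geq y\}\le Cy^{-1/(k\theta)}$. This is integrable over $y\ge1$, since $k\theta<1$. So \eqref{eq:neg} holds.

Extend $\bar\zeta$ to negative $\sigma$ by the same formula. Since $|\bar\zeta(\sigma_*)|=R-R_0$, one has $|\bar\zeta(\sigma_*-j)|\ge(R-R_0)e^{cj}$ for $j\geq1$. Applying \eqref{eq:neg} on each interval $[\sigma_*-j,\sigma_*-j+1]$ gives
\[
J\le C\sum_{j\ge1}e^{-c\theta j}\le C .
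\]

\emph{Step 4: proof of (a).} If $\gamma\le D$, then $d\equiv\gamma$ makes every rest state in $\mathbb{X}_+$ an equilibrium.

Now let $p(s_0)=0$ with $\operatorname{Re}s_0\ge0$, and put $q(s)=p(s)/(s-s_0)$. The quantity $\eta=q(\mathrm{d}/\mathrm{d}\sigma)\zeta_1$ is a complex linear function of $\zeta$, and
\[
\eta'=s_0\eta+(d-\gamma)/n .
\]
Start from rest. Take $d=D\cos\omega\sigma$ if $s_0=i\omega$ with real $\omega\ne0$, and $d=0$ otherwise. Proposition \ref{prop:lin} permits this choice. In each case $|\eta|\to\infty$, and hence $|\zeta|\to\infty$, as $\sigma\to\infty$.

Suppose that the loop is convergent. Then $x_1^{(n)}$ is bounded and $x_1=0$ for $t\ge T$. For small $\delta>0$, let $\tau_\delta$ be the last instant with $x_1=\delta$. By (LK) on $[\tau_\delta,\infty)$, the values of $\zeta$ at the instants $\tau_\delta$ are bounded. But $\tau_\delta\to T$ as $\delta\to0$, so $\sigma(\tau_\delta)\to\infty$. This is a contradiction.
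\end{pf}

\begin{rem}
For $\nu\equiv1$, the output can make an excursion that is exponential in $|\zeta(0)|$, see \eqref{eq:Z}. Part (c) removes this effect: neither the bound on the output nor that on $T$ depends on the initial derivatives. A suitable clock is $\nu=1+\xi^2\exp(-1/(\xi^2-R^2))$ for $|\xi|>R$, with $\nu=1$ otherwise. By \eqref{eq:forced}, Theorem \ref{thm:time} remains valid for it whenever $\sup_{\sigma\geq0}|\bar\zeta_1|\le R-R_0$. This includes all rest states.
\end{rem}

\begin{rem}
In the set $x_1x_2<0$, no disturbance bound needs to be known. For $\xi<0$, take $\nu=|\xi|^{-1/(n-1)}$ and $f=-\ln|\xi|$. Then $f'=\nu^{n-1}$ and $f$ maps $(-\infty,0)$ onto $\mathbb{R}$, so the proofs of \eqref{eq:inv} and Proposition \ref{prop:lin} apply in $\{x_1>0>x_2\}$. For a Hurwitz $p$ and any bounded $d$, the vector $\zeta$ is bounded. Hence $\dot z=\xi$ stays in a compact subset of $(-\infty,0)$. The origin is reached in finite time, with a monotone output and a bounded control.
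\end{rem}

\subsection{Control amplitude}

No control with $|u|\le D$ can lower the output from rest against $d\equiv D$. Any larger amplitude is enough for \eqref{eq:law}, whatever the size of the step.

\begin{myprop}\label{prop:amp}
Let $\nu\equiv1$ and $M>\gamma>D$. Fix $\rho\in(0,\frac12)$ with $4\gamma\rho/(1-2\rho)<M-\gamma$, and take
\[
p(s)=\prod_{k=1}^{n-1}(s+\lambda\rho^{k-1}).
\]
If $\lambda$ is large enough, then $|u|\le M$ and $x_1$ is monotone, for all admissible $d$ and all motions from rest.
\end{myprop}

\begin{pf}
Monotonicity follows from $h\ge0$ and $d<\gamma$. Put $P_k(s)=\lambda\rho^{k-1}/(s+\lambda\rho^{k-1})$. By \eqref{eq:law} and \eqref{eq:lin},
\[
u=-\gamma+Q[\gamma-d]-nY(\zeta),
\]
where $Q$ is the linear filter, in the time $\sigma$, given by
\[
Q=1-\frac{s^{n-1}}{p(s)}=P_1+\sum_{k=2}^{n-1}P_k\prod_{j<k}(1-P_j).
\]
The $L^\infty$-gains of $P_j$ and $1-P_j$ are at most $1$ and $2$. Also, $P_k(1-P_1)=\rho^{k-1}P_1(1-P_k)$. Hence the $k$-th summand has a gain of at most $(2\rho)^{k-1}$. Both $\gamma-d$ and $P_1[\gamma-d]$ lie in $[0,2\gamma]$. Therefore,
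\[
|u|\le\gamma+\frac{4\gamma\rho}{1-2\rho}+n|Y(\zeta)| .
\]
For fixed $\rho$, the gain of $s^{k-1}/p(s)$ is proportional to $\lambda^{k-n}$, where $k\leq n-1$. So $\sup|\zeta|\to0$ as $\lambda\to\infty$, uniformly in $d$. Since $Y(0)=0$, the claim follows.
\end{pf}

\subsection{Analytic illustration}

Consider \eqref{eq:law2} with $a_0=1$, $\gamma=4$ and $D=2$, starting from rest. In \eqref{eq:step}, the disturbances $d\equiv2$, $0$, $-2$ correspond to $\kappa=1$, $2$, $3$. The unperturbed convergence time is $\frac14(e^2-3)\sqrt{x_1(0)}$. By Theorem \ref{thm:time}, the exact range over all admissible disturbances is
\[
0.858\approx\frac{2e^3-17}{27}\le\frac{T}{\sqrt{x_1(0)}}\le e-1\approx1.718 .
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Behavior under unbounded perturbations}
\label{sec:5}

The exponent in $z=x_1^{1/n}$ matches bounded disturbances. Replacing $n$ by $n+1$ matches Lipschitz disturbances, and replacing it by $n-\frac12$ matches white noise.

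\subsection{Continuous control for Lipschitz disturbances}

Let $d$ be Lipschitz with $\|\dot d\|_\infty\le D$, and let $d(0)$ be arbitrary and unknown. With $x_{n+1}=u+d$, the plant becomes a chain of order $n+1$ with the input $\dot u$ and the disturbance $\dot d$. Let $F(x,x_{n+1})$ be the law \eqref{eq:law} of order $n+1$, for which $p$ has degree $n$. The variable $x_{n+1}$ is not measured, but it can be eliminated.

\begin{lem}\label{lem:aff}
If $\nu\equiv1$ or $n\ge3$, then $F=F_0(x)+F_1(x)\,x_{n+1}$.
\end{lem}

\begin{pf}
Let $\tilde L=L+x_{n+1}\partial/\partial x_n$. At order $n+1$, the functions $\zeta_1,\dots,\zeta_{n-1}$ do not contain $x_{n+1}$. By \eqref{eq:top}, $\zeta_n=g\,x_{n+1}+r(x)$ with $g=\nu/((n+1)z)$. Thus
\[
\zeta_{n+1}=(z/\nu)\bigl(x_{n+1}\tilde Lg+\tilde Lr\bigr).
\]
The term $\tilde Lr$ is affine in $x_{n+1}$. The term $\tilde Lg$ depends only on $x_1,x_2,x_3$, and only on $x_1,x_2$ if $\nu\equiv1$. In both cases of the lemma it does not contain $x_{n+1}$.
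\end{pf}

The unmeasured term can now be integrated, as is done for first-order plants in \cite{SP26}. Put $G(x)=\int_0^{x_n}F_1(x_1,\dots,x_{n-1},s)\,\mathrm{d}s$ and
\begin{equation}\label{eq:PI}
u=w+G(x),\qquad\dot w=F_0(x)-LG(x).
\end{equation}
Both functions of $x$ in \eqref{eq:PI} are extended as odd functions, with $G=0$ on $x_1=0$. For a solution, $u$ and $w$ are required to be locally Lipschitz, and $\dot w$ is not prescribed while $x_1=0$. For $n=2$ and $\nu\equiv1$, with $\xi=x_2/(3x_1^{2/3})$, the controller is
\begin{align*}
u&=w+\frac{5x_2^2}{6x_1}-a_1\frac{x_2}{x_1^{1/3}},\\
\dot w&=-\gamma-3a_0\xi+3a_1\xi^2-\tfrac32\xi^3 .
\end{align*}

\begin{thm}\label{thm:cont}
Let $n\geq2$ and $\nu\equiv1$. Condition \eqref{eq:crit} is necessary and sufficient for the following property of \eqref{eq:plant}, \eqref{eq:PI}. For every $d$ with $\|\dot d\|_\infty\le D$, every $w(0)$ and every $x(0)$ with $x_1(0)\ne0$:
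\begin{itemize}
\item there is exactly one solution, and its control is Lipschitz on $[0,\infty)$;
\item $x_1$ keeps its sign up to a finite time $T$, and $x=0$, $u=-d$ for $t\ge T$.
\end{itemize}
For $n\ge3$, sufficiency also holds with a clock as in Theorem \ref{thm:main}(c) of order $n+1$. Then $|x_1(t)|\le C|x_1(0)|$ and $T\le C|x_1(0)|^{1/(n+1)}$, where $C$ is independent of $x(0)$, $w(0)$ and $d$.
\end{thm}

\begin{pf}
While $x_1\ne0$, differentiation of \eqref{eq:PI} gives
\[
\dot u=F_0-LG+LG+F_1\,(u+d)=F(x,x_{n+1}).
\]
So each solution of \eqref{eq:plant}, \eqref{eq:PI} defines a solution of the loop of order $n+1$. Every value of $x_{n+1}(0)$ and every admissible input $\dot d$ arise in this way. Necessity follows from Step 4 of the proof of Theorem \ref{thm:main}, and uniqueness from part (b) of that theorem.

For existence, take the solution of order $n+1$ given by Theorem \ref{thm:main}, and set $u=x_{n+1}-d$, $w=u-G(x)$. Then $u$ is Lipschitz and \eqref{eq:PI} holds on $[0,T)$. With the weights of order $n+1$, the function $G$ has degree one and $F_0-LG$ has degree zero. Since $\zeta$ is bounded, $\dot w$ is bounded on $[0,T)$ and $G\to0$ as $t\to T$. Thus $w$ joins continuously to $w=-d$ on $[T,\infty)$ and is Lipschitz. The last claim is \eqref{eq:unif}.
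\end{pf}

By the same correspondence, Theorem \ref{thm:time} gives the exact range of $T$ for \eqref{eq:PI} when $\nu\equiv1$ and $H\geq0$, for each fixed $x(0)$ and $u(0)+d(0)$.

\subsection{Almost sure convergence under white noise}

Replace the last equation of \eqref{eq:plant} by
\begin{equation}\label{eq:sde}
\mathrm{d}x_n=u\,\mathrm{d}t+\varepsilon\,\mathrm{d}W,
\end{equation}
where $W$ is a standard Wiener process and $\varepsilon>0$. Put $\alpha=n-\frac12$, and redefine $z=x_1^{1/\alpha}$, $\zeta_1=Lz$, $\zeta_{k+1}=zL\zeta_k$. With $p$ of degree $n-1$, the control is
\begin{equation}\label{eq:slaw}
u=-z^{-1/2}\Bigl(\gamma+\alpha\sum_{k=0}^{n-1}a_k\zeta_{k+1}\Bigr).
\end{equation}

\begin{thm}\label{thm:noise}
Let $p$ be Hurwitz and $\gamma>0$. Fix $x(0)\in\mathbb{X}_+$, and let $T$ be the lifetime in $\mathbb{X}_+$ of the solution of \eqref{eq:sde}, \eqref{eq:slaw}. Almost surely, $T<\infty$, $x(t)\to0$ as $t\to T$, and $\int_0^T|u|^r\mathrm{d}t<\infty$ for $0<r<2$. For $q>0$,
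\[
\mathbb{E}\,T^q<\infty\quad\Longleftrightarrow\quad q<q_*=(2n-1)\,a_0\gamma/\varepsilon^2 .
\]
\end{thm}

\begin{pf}
As in Lemma \ref{lem:coord}, $(z,\zeta)$ are global coordinates, now with $\partial\zeta_k/\partial x_{k+1}=z^{k-\alpha}/\alpha$ and $x_k=z^{\alpha+1-k}X_k(\zeta)$. Applying $zL$ to the last identity gives
\[
X_{k+1}=(\alpha+1-k)\zeta_1X_k+\sum_{j<k}\zeta_{j+1}\frac{\partial X_k}{\partial\zeta_j},\qquad X_1=1 .
\]
So the $X_k$ are polynomials. For $k=n$ the left-hand side is zero, because $Lx_n=0$. Since $\partial X_n/\partial\zeta_{n-1}=\alpha$, the function $\zeta_n$ is a polynomial in $\zeta$ as well.

The function $\zeta_{n-1}$ is affine in $x_n$, so It\^o's formula has no second-order term:
\[
\mathrm{d}\zeta=\Bigl(A\zeta-\frac\gamma\alpha b\Bigr)\frac{\mathrm{d}t}{z}+\frac\varepsilon\alpha\,b\,\frac{\mathrm{d}W}{\sqrt z}.
\]
Let $\sigma=\int_0^tz^{-1}\mathrm{d}t$. By the Dambis--Dubins--Schwarz theorem (\cite{RY99}), $\int_0^tz^{-1/2}\mathrm{d}W=B_{\sigma(t)}$ for a Wiener process $B$, possibly on an enlarged probability space. Hence
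\[
\mathrm{d}\zeta=A\zeta\,\mathrm{d}\sigma+\alpha^{-1}b\,(\varepsilon\,\mathrm{d}B_\sigma-\gamma\,\mathrm{d}\sigma),\qquad(\ln z)'=\zeta_1 .
\]
This linear equation does not explode. As in Proposition \ref{prop:lin}, $\sigma\to\infty$ when $t\to T$. Put $\mu=\gamma/(\alpha a_0)$ and $\beta=\varepsilon/(\alpha a_0)$. By \eqref{eq:ell},
\[
\ln z+\ell(\zeta)=\text{const}-\mu\sigma+\beta B_\sigma .
\]
Almost surely $B_\sigma=o(\sigma)$. Then also $\zeta=o(\sigma)$, because $\zeta-\varepsilon bB/\alpha$ solves a stable linear equation with an input of that order. Thus $\sigma^{-1}\ln z\to-\mu$. It follows that $T=\int_0^\infty z\,\mathrm{d}\sigma<\infty$, and that $x_k\to0$, since $\alpha+1-k\ge\frac12$. Moreover, $|u|^r\mathrm{d}t=z^{1-r/2}|P(\zeta)|^r\mathrm{d}\sigma$ with a polynomial $P$, which is integrable for $r<2$.

It remains to treat the moments. Up to a bounded deterministic term,
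\[
\ln z(\sigma)=\frac1\alpha\int_0^\sigma H(\sigma-s)\,(\varepsilon\,\mathrm{d}B_s-\gamma\,\mathrm{d}s).
\]
Recall that $H\to1/a_0$ exponentially. Both $\ln z(j)$ and $\int_j^{j+1}\ln z\,\mathrm{d}\sigma$ are therefore Gaussian, with mean $-\mu j+O(1)$ and variance $\beta^2j+O(1)$. The increments of $\ln z$ within $[j,j+1]$ are Gaussian with bounded mean and variance. Write $T=\sum_{j\geq0}I_j$ with $I_j=\int_j^{j+1}z\,\mathrm{d}\sigma$, and note that $q_*=2\mu/\beta^2$.

Let $q<q'<q_*$. Every positive moment of $I_j/z(j)$ is bounded uniformly in $j$. H\"older's inequality gives $\mathbb{E}I_j^q\le C(\mathbb{E}z(j)^{q'})^{q/q'}$, which decays geometrically. So $\mathbb{E}T^q<\infty$.

Let $q\ge q_*$. Jensen's inequality gives $I_j\ge\exp\int_j^{j+1}\ln z\,\mathrm{d}\sigma$, hence $\mathbb{E}I_j^q\ge c>0$. If $\mathbb{E}T^q$ were finite, dominated convergence would give $\mathbb{E}I_j^q\to0$. So $\mathbb{E}T^q=\infty$.
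\end{pf}

\begin{rem}
Theorem \ref{thm:noise} describes a landing, and nothing is claimed after $T$. The restriction $r<2$ cannot be removed by any non-anticipating control. Indeed, the pair formed by a Wiener process and its integral almost surely avoids the origin at all positive times (\cite{McKean63}). By Girsanov's theorem, the same holds for $(x_{n-1},x_n)$ up to the instant when $\int_0^t u^2\mathrm{d}t$ reaches any given level. So the origin is reached with finite energy only with probability zero.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:6}

The analytic solution found in \cite{RE25} reflects a linear structure that survives disturbances and exists at every order. For all initial states with a nonzero output, it reduces non-overshooting finite-time control of a perturbed integrator chain to the choice of a Hurwitz polynomial and a gain $\gamma>D$. For the basic law, both conditions are necessary and sufficient, and real roots give the exact worst-case convergence time. The construction also provides a continuous control for Lipschitz disturbances and an almost sure landing under white noise. The laws are singular on $x_1=0$ and rely on exact state measurements and a known input gain. The effects of measurement noise and sampling have not been analyzed here.

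\end{document}
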